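# SYMMETRIZED PHASE RETRIEVAL: THE OPTIMAL TRIVIALIZATION THRESHOLD OVER SMOOTH SAMPLE-WISE LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symmetrized phase retrieval pairs each Gaussian sample with its reflection through the teacher axis. For the square loss, its landscape is predicted to trivialize at about 26.86 pairs per dimension. We determine how far a better loss can lower this number. We allow any coercive sum of even $C^2$ functions of the student's preactivations, one function per pair, plus weight decay. The optimal threshold is exactly
$$\alpha_\star=\frac{1}{2-2\sqrt{2/\pi}}\approx2.474 .$$
Below it, with high probability, every such loss has a zero-overlap critical point with positive semidefinite Hessian. This point is a local minimum whenever the weight decay is positive. Above it, a square loss with relabeled targets has only three critical points, and gradient flow retrieves the teacher in logarithmic time. Without weight decay the threshold is $\pi/(\pi-2)\approx2.752$. Under a growth condition on the loss, the same values are the optimal thresholds for Langevin dynamics from a Gaussian start with bounded loss. Below them, at any fixed positive temperature, the student in dimension $N$ stays uncorrelated with the teacher for time $\exp(cN/\log N)$. The noise is needed for this statement: for a dimension-dependent loss, noiseless gradient flow aligns with the teacher at every positive sample ratio, although its norm decays to zero.

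## 1 INTRODUCTION

The amount of data needed to train a non-convex model depends on the loss as well as on the learning problem. A threshold computed for one loss therefore leaves open which part of the difficulty could have been avoided. Answering this requires a lower bound that holds for all losses at once. Such barriers are known in convex regression (Celentano & Montanari, 2022), but rough landscapes are usually analyzed one loss at a time.

In phase retrieval the choice of loss is known to matter. The square loss has no spurious minima with $N\,\mathrm{polylog}(N)$ Gaussian samples (Sun et al., 2018), and a modified loss achieves this with $O(N)$ samples (Li et al., 2020). In the proportional regime, thresholds for particular losses have been predicted from the instability of uninformative states toward the teacher (Sarao Mannelli et al., 2020; Bonnaire et al., 2025). Kac–Rice calculations give sufficient conditions for trivialization of a given loss (Maillard et al., 2026; Montanari & Saeed, 2026). For spectral estimators the design problem is solved: the best label preprocessing gives a positive overlap above $1/2$ sample per dimension (Mondelli & Montanari, 2019; Luo et al., 2019).

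Anonymous (2026) introduced a symmetrized model in which every sample is accompanied by its reflection through the teacher axis. For the square loss, that paper proves that spurious minima have zero overlap. Within a replica-symmetric closure, it predicts that retrieval and trivialization both occur at $\alpha\approx26.86$ pairs per dimension as $N\to\infty$. There is no statistical obstacle to doing better, since the sum of a single reflected pair points along the teacher. One might thus expect a well-chosen loss to trivialize the landscape with almost no data.

We show that the threshold can be lowered about elevenfold and no further. We work with sums of even $C^2$ per-pair losses plus weight decay, and all results hold with high probability. To our knowledge, matching bounds over such a class of non-convex losses were not previously available for a phase-retrieval model. The contributions are the following:

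- Below $\alpha_\star\approx2.474$, no coercive loss in the class has a trivial landscape, even if it is designed after seeing the data. Without weight decay the bound rises to $\alpha_0\approx2.752$.
- Below the same ratios, Langevin dynamics from a Gaussian start fails for a nearly exponential time at every fixed positive temperature. This assumes a growth condition and a bounded initial loss.
- Above these ratios, an explicit relabeled square loss is trivial. Gradient flow and low-temperature Langevin dynamics then succeed in time $O(\log N)$.
- At any $\alpha>0$, a dimension-dependent loss makes noiseless gradient flow recover the teacher's direction, though not its norm.

## 2 MODEL SETUP

We rescale the model of Anonymous (2026) so that the teacher has unit norm. Our time is the dimensionless time of that paper. Put $n=N-1$, and write the student as $w=(R,U)\in\mathbb R\times\mathbb R^n$ and the teacher as $w^\star=(1,0)$. The samples $x_\mu=(Z_\mu,\xi_\mu)$, $\mu\le M$, are independent standard Gaussians, with labels $y_\mu=Z_\mu^2$ and reflections $(Z_\mu,-\xi_\mu)$.

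We take $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$, and "w.h.p." means with probability tending to one. We write $\langle\cdot\rangle$ for the average over $\mu$, $h_\mu=\xi_\mu\cdot U$, and $Z$ for a standard Gaussian. Matrix norms are operator norms unless marked otherwise.

A *loss* is a function
$$L(R,U)=\tfrac12\big\langle \ell_\mu(h_\mu+RZ_\mu)+\ell_\mu(h_\mu-RZ_\mu)\big\rangle+\tfrac\lambda2\|w\|^2,\tag{1}$$
where $\lambda\ge0$ and each $\ell_\mu$ is even and $C^2$. Evenness expresses that the student outputs the square of its preactivation. Both $\ell_\mu$ and $\lambda$ may depend on $N$ and on the entire dataset. The original model is $\ell_\mu(a)=(a^2-y_\mu)^2$ with $\lambda=0$.

We call $L$ *coercive* if $L\to\infty$ as $\|w\|\to\infty$. We call it *trivial* if every critical point with positive semidefinite Hessian is a nonzero multiple of $w^\star$.

Training follows
$$dw=-\nabla L(w)\,dt+\sqrt{2T/N}\,dW,\qquad w_0\sim\mathcal N(0,I_N/N),\tag{2}$$
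where $w_0$ and the Brownian motion $W$ are independent of each other, the data and the loss. Gradient flow is the case $T=0$. Because rescaling the argument of a loss rescales its minimizers, we measure success by the alignment $\chi(w)=|R|/\|w\|$.

### 2.1 Decoy teachers

The teacher's labels are given by the quadratic form $w^\star w^{\star\top}$. Our main tool is a second quadratic form that gives the same labels using only the transverse coordinates. We call it a *decoy*.

**Proposition 1 (Existence of a decoy).** *Let $\varepsilon,\varrho>0$, with $\alpha\,\mathbb E(1-|Z|/\varrho)^2<1$. W.h.p. there is an $n\times n$ matrix $P\succ0$ such that*
$$\xi_\mu^\top P\xi_\mu=y_\mu\quad\text{for all }\mu,\qquad |\operatorname{tr}P-\varrho^2|\le\varepsilon.\tag{3}$$
*Moreover, there is a constant $C$ such that, for each sufficiently large fixed $K$, w.h.p. some $0\preceq P_K\preceq P$ satisfies*
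$$\|P_K\|\le CK/N,\qquad \operatorname{tr}P_K\ge\varrho^2/2,\qquad \big\langle(y_\mu-\xi_\mu^\top P_K\xi_\mu)^2\big\rangle\le K^{-4}.\tag{4}$$

The proof is in Appendix A. With constant labels, Eq. (3) becomes the ellipsoid-fitting problem, whose threshold is $n^2/4$ (de la Cerda et al., 2026; Koehler & Sohn, 2026; Misiakiewicz & Wen, 2026). Labels with order-one fluctuations move the threshold to the linear scale.

Let $m=\mathbb E|Z|=\sqrt{2/\pi}$. The quantity $\mathbb E(1-|Z|/\varrho)^2$ equals $2-2m$ at $\varrho=1$. Its minimum is $1-m^2$, attained at $\varrho=1/m$. This defines our two constants,
$$\alpha_\star=\frac1{2-2m},\qquad \alpha_0=\frac1{1-m^2}=\frac{\pi}{\pi-2}.$$

## 3 RESULTS

We call the setting *subcritical* if $\alpha<\alpha_\star$, or if $\alpha<\alpha_0$ and only losses with $\lambda=0$ are considered. In the first case we apply Proposition 1 with $\varrho$ slightly below $1$ and $\varepsilon$ small. In the second we take $\varrho=1/m$. Either way, w.h.p. a single decoy satisfies $\lambda(1-\operatorname{tr}P)\ge0$ for all losses under consideration, with strict inequality when $\lambda>0$.

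Sections 3.1 and 3.2 derive the lower bounds from this decoy. Section 3.3 shows that they are attained, and Section 3.4 examines the role of noise.

### 3.1 Spurious minima for every loss

Let $\kappa_\mu=\frac12[\ell_\mu''(h_\mu+RZ_\mu)+\ell_\mu''(h_\mu-RZ_\mu)]$. Differentiating Eq. (1) gives
$$\partial_R^2L=\langle\kappa_\mu y_\mu\rangle+\lambda,\qquad \nabla_U^2L=\langle\kappa_\mu\xi_\mu\xi_\mu^\top\rangle+\lambda I.\tag{5}$$
By Eq. (3), every loss therefore satisfies, at every point,
$$\partial_R^2L=\operatorname{tr}\big(P\,\nabla_U^2L\big)+\lambda(1-\operatorname{tr}P).\tag{6}$$
This is a wave equation with the overlap as time. A loss cannot curve downward toward the teacher without also curving downward in some uninformative direction.

**Theorem 1 (Landscape lower bound).** *In the subcritical setting, the following holds w.h.p. for all losses simultaneously. If $U$ is a local minimum of $L(0,\cdot)$, then either $(0,U)$ is a local minimum of $L$, or $\lambda=0$ and $(0,U)$ is a critical point with zero Hessian. In particular, no coercive loss is trivial.*

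*Proof.* Since $L$ is even in $R$, the point $(0,U)$ is critical and the mixed second derivatives vanish there. Also $\nabla_U^2L\succeq0$ and $P\succ0$. By Eq. (6), $\partial_R^2L(0,U)>0$ unless $\lambda=0$ and $\nabla_U^2L=0$, and in that case the whole Hessian vanishes.

If $\partial_R^2L(0,U)>0$, continuity and evenness give $L(R,U')\ge L(0,U')\ge L(0,U)$ for all $(R,U')$ near $(0,U)$. Finally, a coercive loss attains its minimum on the plane $R=0$. ∎

The decoy also limits spectral methods. For $\alpha<\alpha_\star$, mixing decoys with traces on either side of $1$ gives one with $\operatorname{tr}P=1$. A weighted covariance of the symmetrized data, with one weight per pair, then has the form $\operatorname{diag}(\operatorname{tr}(PH),H)$, where $H=\langle\psi_\mu\xi_\mu\xi_\mu^\top\rangle$. For nonzero weights $H$ is not a multiple of $I$, because $I$ and the $\xi_\mu\xi_\mu^\top$ are almost surely linearly independent. Hence every leading eigenvector is exactly orthogonal to the teacher. Adding the reflected samples thus raises the best spectral threshold from $1/2$ to at least $\alpha_\star$.

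### 3.2 Langevin dynamics does not escape

Spurious minima need not attract a random initialization, so a dynamical bound needs its own argument. Let
$$\bar\kappa_\mu(w)=\max\{|\ell_\mu''(a)|:\ |a|\le|h_\mu|+|RZ_\mu|\}.$$
We call a loss *$B$-regular* if $\lambda\le B$ and
$$1+\|w\|^2+\langle\bar\kappa_\mu(w)^2\rangle\le B\,L(w)\qquad\text{for all }w.\tag{7}$$
A constant may be added to the loss to meet this condition.

For example, take $\ell_\mu(a)=1+(a^2-\tau_\mu)^2$ with $\langle\tau_\mu^2\rangle$ and $\lambda$ bounded, and $\alpha>1$. Then Eq. (7) holds w.h.p. for a constant $B$. Indeed, $a^4\le2\ell_\mu(a)+2\tau_\mu^2$, and $R^2\langle y_\mu\rangle+\langle h_\mu^2\rangle\ge c\|w\|^2$. These losses, which include the original one, also have $L(w_0)\le B$ w.h.p.

**Theorem 2 (Dynamical lower bound).** *In the subcritical setting, fix $T>0$ and $B\ge1$. There are $c,C>0$ such that the following holds w.h.p. over the data. For every $B$-regular loss, every $t\ge0$ and every $0<r\le c/\sqrt{\log N}$,*
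$$\Pr\Big(L(w_0)\le B\ \text{ and }\ \sup_{s\le t}\chi(w_s)\ge r\Big)\le C(1+t)\,e^{-cNr^2},$$
*where the probability is over $w_0$ and $W$.*

Over polynomial times the alignment therefore stays $O(\sqrt{\log N/N})$, close to its initial value. It remains $o(1)$ up to time $\exp(c'N/\log N)$.

Lower bounds of this form are known for spiked tensor models, where the landscape is a specific Gaussian field (Ben Arous et al., 2020). Our proof, in Appendix B, needs no description of the transverse motion, which may be glassy. Eq. (6) expresses the growth rate of $R$ as the divergence of a transverse vector field. A reversible diffusion can sustain a negative divergence only by spending entropy, and it starts with only $O(N)$ to spend.

### 3.3 A relabeled square loss attains the threshold

Let $\hat y$ denote $y$ clipped to an interval $[\eta,1/\eta]$, and consider
$$\ell_\mu(a)=(a^2-\tau_\mu)^2,\qquad \tau_\mu=\sigma\Big(1-\frac{\varrho}{\sqrt{\hat y_\mu}}\Big).\tag{8}$$
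The relabeling is analogous to the optimal spectral preprocessing $1-1/y$ of Luo et al. (2019), with $\sqrt y$ in place of $y$.

**Theorem 3 (Matching upper bound).** *Let $\alpha>\alpha_\star$. There are constants $\eta,\varrho,T_0>0$, and parameters $\sigma,\lambda=O(1)$ computed from the labels, such that w.h.p. the loss (8) has the following properties.*

1. *Its only critical points are the global minima $\pm w^\star$ and a strict saddle at the origin.*
2. *Gradient flow converges to $\operatorname{sgn}(R_0)w^\star$ whenever $R_0\ne0$. If $|R_0|\le\frac12$ and $\|U_0\|\le2$, it first reaches $|R|=0.99$ at time $\frac1{4V}\log\frac1{|R_0|}+O(1)$, where $V=\langle y_\mu^2\rangle\to3$.*
3. *For fixed $0<T\le T_0$, the dynamics (2) reaches $\chi\ge0.99$ in expected time at most $2\log(N/T)+O(1)$.*

*If $\alpha>\alpha_0$, one can take $\lambda=0$.*

The proof is in Appendix C. After adding $1$, this loss is regular, so both Theorems 1 and 2 are sharp. Part 2 also proves, for this loss, the logarithmic retrieval-time law proposed by Anonymous (2026).

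### 3.4 The noise cannot be removed

**Theorem 4 (Noiseless alignment).** *For every $\alpha>0$ there are functions $\ell^{(N)}(a,y)$, smooth in $a$ and chosen before seeing the data, with the following property. With $\ell_\mu=\ell^{(N)}(\cdot,y_\mu)$ and $\lambda=1$, w.h.p. the loss is $4$-regular, $L(w_0)\le4$, and gradient flow satisfies $\chi(w_t)\ge1-1/N$ for all $t\ge C\log^3N$, while $w_t\to0$.*

For $\alpha<\alpha_\star$, Theorem 2 shows that any fixed positive temperature destroys this alignment. The construction, in Appendix D, uses the decaying norm of the student as a clock that reweights the samples periodically. The teacher is an eigenvector of every weighted covariance, so it is annihilated by their commutators. A suitable schedule exploits this to single it out.

## 4 DISCUSSION

Most of the predicted 26.86 pairs per dimension are a cost of the particular loss. Changing the targets reduces the threshold to 2.752, and weight decay reduces it to 2.474. What remains is caused by the decoy and is shared by every coercive loss of the form (1). The comparison with spectral methods also shows that symmetrization is not a neutral simplification. It removes the coupling between teacher and transverse directions on which the standard threshold of $1/2$ relies.

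Our results have three limits. They do not locate the threshold of the original square loss. They do not cover non-smooth losses, or losses that depend on $\|w\|$ other than through weight decay. Finally, Theorem 4 uses a dimension-dependent loss and extremely small weights. Whether noiseless gradient flow on a fixed smooth coercive loss can succeed below $\alpha_\star$ remains open.

## A CONSTRUCTION OF THE DECOY

Throughout the appendices, $c$ and $C$ are positive constants independent of $N$. We use two standard facts (Vershynin, 2018). For $k\le l$, the singular values of a $k\times l$ standard Gaussian matrix are w.h.p. within $\sqrt k+o(\sqrt l)$ of $\sqrt l$. For a standard Gaussian vector $\xi$, the Hanson–Wright inequality states
$$\Pr(|\xi^\top A\xi-\operatorname{tr}A|>t)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).$$
In particular, if each $A_\mu$ is independent of $\xi_\mu$ and $\max_\mu\|A_\mu\|=O(\log n/n)$, then in probability
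$$\max_\mu|\xi_\mu^\top A_\mu\xi_\mu-\operatorname{tr}A_\mu|\to0.\tag{9}$$

We first fit labels that are bounded away from zero and infinity.

**Lemma 1.** *Let $b_1,\dots,b_M$ be deterministic numbers in a fixed compact subset of $(0,\infty)$. Suppose their empirical law converges to that of $b$, with $\alpha\,\mathbb E(1-\sqrt b)^2<1$. Let $b'_\mu$ be random, with $\max_\mu|b'_\mu-b_\mu|\to0$ in probability. Then w.h.p. there is $P$ with $\xi_\mu^\top P\xi_\mu=b_\mu'$ for all $\mu$, $\ cI/n\preceq P\preceq CI/n$, and $\operatorname{tr}P=1+o(1)$.*

**Approximate fit.** For small $\theta>0$, set
$$g=e^{i\theta},\qquad \psi(b)=-\cos\theta+\sqrt{1/b-\sin^2\theta},\qquad z=-\frac1g+\alpha\,\mathbb E\frac{\psi(b)}{1+\psi(b)g}.$$
Then $|1+\psi(b)g|^2=1/b$, and so
$$\operatorname{Im}z=\sin\theta\,\big(1-\alpha\,\mathbb E[\psi(b)^2b]\big).$$
As $\theta\to0$, $\psi(b)^2b\to(1-\sqrt b)^2$ uniformly. Fix $\theta$ small enough that $\operatorname{Im}z>0$.

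Put $\psi_\mu=\psi(b_\mu)$, $H=n^{-1}\sum_\mu\psi_\mu\xi_\mu\xi_\mu^\top$ and $G=(H-z)^{-1}$. By Silverstein & Bai (1995, Theorem 1.1), which allows weights of either sign, $n^{-1}\operatorname{tr}G$ converges to the unique $g'$ in the upper half-plane satisfying $z=-1/g'+\alpha\,\mathbb E[\psi/(1+\psi g')]$. Hence $n^{-1}\operatorname{tr}G\to g$.

Let $G_\mu$ be the resolvent with sample $\mu$ removed. Both $\|G_\mu\|$ and $|\operatorname{tr}G-\operatorname{tr}G_\mu|$ are at most $1/\operatorname{Im}z$. By Eq. (9), $q_\mu=n^{-1}\xi_\mu^\top G_\mu\xi_\mu\to g$ uniformly in $\mu$. The Sherman–Morrison formula then gives, uniformly in $\mu$,
$$\operatorname{Im}\frac{\xi_\mu^\top G\xi_\mu}{n}=\operatorname{Im}\frac{q_\mu}{1+\psi_\mu q_\mu}=\frac{\sin\theta}{|1+\psi_\mu g|^2}+o(1)=b_\mu\sin\theta+o(1).$$
Define
$$P_0=\frac{\operatorname{Im}G}{n\sin\theta}=\frac{\operatorname{Im}z}{n\sin\theta}\big[(H-\operatorname{Re}z)^2+(\operatorname{Im}z)^2\big]^{-1}.$$
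Since $\|H\|\le C$, we have $cI/n\preceq P_0\preceq CI/n$. Moreover $\operatorname{tr}P_0\to1$, and the residuals $e_\mu=b_\mu'-\xi_\mu^\top P_0\xi_\mu$ satisfy $\|e\|_\infty\to0$.

**Exact fit.** We correct $P_0$ by rank-one terms, as is customary in ellipsoid fitting (see Potechin et al., 2023). Let $\Gamma_{\mu\nu}=(\xi_\mu\cdot\xi_\nu)^2/n^2$. Theorem 2.1 of El Karoui (2010), applied to the square kernel, gives $\|\Gamma-I-\mathbf 1\mathbf 1^\top/n\|\to0$ in probability. Thus $\Gamma\succeq I/2$ w.h.p.

Given $\xi_\mu$, the sum $\sum_{\nu\ne\mu}\Gamma_{\mu\nu}^2$ is $n^{-4}\|\xi_\mu\|^4$ times a sum of $M-1$ independent copies of $Z^4$. By a fourth-moment bound, the latter sum exceeds $4M$ with probability $O(M^{-2})$. So w.h.p. $\max_\mu\sum_{\nu\ne\mu}\Gamma_{\mu\nu}^2\le C/n$.

Set $t=\Gamma^{-1}e$. Then $\|t\|_2\le2\sqrt M\|e\|_\infty$, and row $\mu$ of the equation $\Gamma t=e$ gives
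$$\tfrac12|t_\mu|\le|e_\mu|+Cn^{-1/2}\|t\|_2\le C\|e\|_\infty .$$
The matrix $P=P_0+n^{-2}\sum_\mu t_\mu\xi_\mu\xi_\mu^\top$ fits every $b_\mu'$ exactly, and $\|P-P_0\|\le C\|t\|_\infty/n=o(1/n)$. This proves Lemma 1. ∎

**Proof of Proposition 1.** Condition on the labels, taken from a single i.i.d. sequence so that empirical averages converge almost surely. Put $b_\mu=y_\mu/\varrho^2$ and $b=Z^2/\varrho^2$. For small $\eta>0$, let
$$\mathcal I=[\eta,1/\eta],\qquad \mathcal S=\{\mu:b_\mu\notin\mathcal I\},\qquad p=\alpha\Pr(b\notin\mathcal I)<\tfrac12.$$

We fit the extreme labels on the span $\mathcal V$ of $(\xi_\mu)_{\mu\in\mathcal S}$. Let $(v_\mu)_{\mu\in\mathcal S}$ be the dual basis in $\mathcal V$, and put $P_{\mathcal S}=\sum_{\mathcal S}b_\mu v_\mu v_\mu^\top$. This matrix is positive definite on $\mathcal V$ and fits $b_\mu$ for every $\mu\in\mathcal S$.

The matrix $\sum_{\mathcal S}v_\mu v_\mu^\top$ is the pseudoinverse of $\sum_{\mathcal S}\xi_\mu\xi_\mu^\top$, so its norm is at most $C/n$. Hence $\|P_{\mathcal S}\|=O(\log n/n)$. Each $\|v_\mu\|^{-2}$ is chi-squared with $n-|\mathcal S|+1$ degrees of freedom, so
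$$\operatorname{tr}P_{\mathcal S}\to s:=\frac{\alpha\,\mathbb E[b\,;\,b\notin\mathcal I]}{1-p}=O(\eta^{3/2}).$$
By Eq. (9), $\xi_\nu^\top P_{\mathcal S}\xi_\nu=s+o(1)$ uniformly over $\nu\notin\mathcal S$.

Given $\mathcal V$, the projections of the remaining samples onto $\mathcal V^\perp$ are independent standard Gaussians, with sample ratio tending to $(\alpha-p)/(1-p)$. For small $\eta$ we have $b_\nu-s\in[\eta/2,1/\eta]$. Furthermore,
$$\frac{\alpha-p}{1-p}\,\mathbb E\big[(1-\sqrt{b-s})^2\,\big|\,b\in\mathcal I\big]\ \xrightarrow[\eta\to0]{}\ \alpha\,\mathbb E(1-|Z|/\varrho)^2<1.$$
So for small $\eta$, Lemma 1 gives a matrix $P'$ supported on $\mathcal V^\perp$ that fits the targets $b_\nu-\xi_\nu^\top P_{\mathcal S}\xi_\nu$. Then $P=\varrho^2(P_{\mathcal S}+P')$ is positive definite and fits all labels. Its trace tends to $\varrho^2(1+s)$, which gives Eq. (3) when $\eta$ is small.

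For $K>1/\eta$, obtain $P_K$ by deleting the terms with $b_\mu>K$ from $P_{\mathcal S}$. The first two bounds in Eq. (4) follow from the estimates above. The residual $\xi_\mu^\top(P-P_K)\xi_\mu$ equals $y_\mu\mathbf 1\{b_\mu>K\}$ for $\mu\in\mathcal S$. For $\mu\notin\mathcal S$, Eq. (9) shows that it equals $\varrho^2\alpha\,\mathbb E[b;b>K]/(1-p)+o(1)$. Its limiting mean square decays exponentially in $K$, which gives the third bound. ∎

## B CONFINEMENT OF LANGEVIN DYNAMICS

We prove Theorem 2. Fix data for which
$$\max_\mu\|x_\mu\|^2\le2N,\qquad \max_\mu|Z_\mu|\le2\sqrt{\log N},\qquad \|\langle x_\mu x_\mu^\top\rangle\|+\langle y_\mu^2\rangle\le C,$$
and for which Eq. (4) holds with a constant $K$ chosen below. Put $\beta=N/T$. The generator is $\mathcal A=\beta^{-1}\Delta-\nabla L\cdot\nabla$. By Eq. (7), $L$ is coercive and $\mathcal AL\le CL$, so the diffusion does not explode.

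**Comparison with equilibrium.** The measure
$$\nu(dw)=(N/2\pi)^{N/2}e^{\beta(B-L(w))}\,dw$$
is reversible for the dynamics. It dominates the law of $w_0$ restricted to $\{L\le B\}$. It therefore suffices to bound events under the stationary, unnormalized path measure $\mathbb P_\nu$.

Using $L\ge\|w\|^2/B$ and the volume of a ball, we get, for $E\ge0$ and $\delta>0$,
$$\nu(L\ge E)\le(BT)^{N/2}e^{\beta(B-E/2)},\qquad \nu(\|w\|\le\delta)\le e^{\beta B}(\sqrt e\,\delta)^N.$$
In particular, $\nu(\mathbb R^N)\le e^{C_0N}$. Choose constants $E,\delta$ with $\nu(L\ge E-1)+\nu(\|w\|\le2\delta)\le e^{-N}$, and let
$$\Omega=\{L<E,\ \|w\|>\delta\}.$$
Below, probabilities refer to the actual process on the event $L(w_0)\le B$.

On $\{L\le E\}$, both $\|w\|$ and $\langle\bar\kappa_\mu^2\rangle$ are bounded. Since $\ell_\mu'(0)=0$, also $\|\nabla L\|\le C\sqrt N$ there. Consider a time grid of spacing $N^{-2}$. At each grid time, $L<E-1$ and $\|w\|>2\delta$, except with probability $e^{-N}$. Over each step, the noise term moves by at most $C/N$, except with probability $e^{-N}$.

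When neither exception occurs, $w$ moves by $O(1/N)$ and $L$ by $O(N^{-1/2})$ during the step. So the path stays in $\Omega$ up to time $t$, except with probability $2(1+tN^2)e^{-N}$.

**The restoring rate as a divergence.** Evenness gives $\partial_RL=R\Lambda$, where $\Lambda=\int_0^1\partial_R^2L(uR,U)\,du$. On $\Omega$ we have $|\Lambda|\le C$. Put
$$\gamma=K^{-3/2},\qquad g=\nabla_UL,\qquad \tilde g=\int_0^1\nabla_UL(uR,U)\,du-\gamma U.$$
Let $D=\Omega\cap\{|R|<\delta r\}$, and assume $\delta r\le\gamma/\sqrt{\log N}$. Until $K$ is fixed, constants do not depend on it.

We have $|\kappa_\mu(uR,U)|\le\bar\kappa_\mu(w)$ and $\lambda(1-\operatorname{tr}P_K)\ge0$. Eqs. (4) and (5) and Cauchy–Schwarz thus give, on $D$,
$$\operatorname{div}_U(P_K\tilde g)\le\Lambda+CK^{-2}-\gamma\varrho^2/2.\tag{10}$$
Also, $\nabla_UL(uR,U)-g=\langle d_\mu\xi_\mu\rangle$ with $|d_\mu|\le|RZ_\mu|\bar\kappa_\mu$. The norm of this vector is at most $C\langle d_\mu^2\rangle^{1/2}\le C|R|\sqrt{\log N}$. Therefore, on $D$,
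$$\|\tilde g-g\|\le C\gamma.\tag{11}$$

**A Feynman–Kac bound.** For a $C^1$ vector field $F$, define
$$\Psi=-\operatorname{div}F+\beta F\cdot\nabla L-\beta\|F\|^2 .$$
For every $f\in C_c^\infty(D)$, integration by parts gives
$$\int\Psi f^2\,d\nu=\int\big(2fF\cdot\nabla f-\beta\|F\|^2f^2\big)\,d\nu\le\beta^{-1}\int\|\nabla f\|^2\,d\nu .$$
So $\mathcal A+\Psi$, with Dirichlet conditions on the bounded open set $D$, is nonpositive on $L^2(\nu)$. Its semigroup is a contraction. Testing against the constant function and using the Feynman–Kac formula (a standard argument; compare Wu, 2000) yields, for every $J>0$,
$$\mathbb E_\nu\Big[e^{\int_0^J\Psi(w_s)ds}\,;\ w_s\in D\text{ for all }s\le J\Big]\le\nu(D)\le e^{C_0N}.\tag{12}$$

Take $F=(0,\theta NP_K\tilde g)$, with $\theta=\theta(K)>0$ chosen so that $\theta N\|P_K\|\le\frac12$. Then
$$\begin{aligned}\frac{\Psi}{\theta N}&\ge-\operatorname{div}_U(P_K\tilde g)+\beta\big(\tilde g^\top P_Kg-\tfrac12\tilde g^\top P_K\tilde g\big)\\&\ge-\operatorname{div}_U(P_K\tilde g)-\tfrac\beta2\|P_K\|\,\|\tilde g-g\|^2\\&\ge-\Lambda+\gamma\varrho^2/2-CK^{-2}-CK\gamma^2,\end{aligned}$$
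where the last line uses Eqs. (4), (10) and (11). Since $K\gamma^2=K^{-2}=o(\gamma)$, we can fix $K$ so that $\Psi\ge\theta N(\gamma\varrho^2/4-\Lambda)$ on $D$.

Choose a constant $J$ with $\theta(\gamma\varrho^2J/4-2)\ge C_0+1$. By Eq. (12) and stationarity, for any time interval of length $J$,
$$\Pr\Big(w\text{ stays in }D\text{ on the interval and }\textstyle\int\Lambda\,ds\le2\Big)\le e^{-N}.\tag{13}$$

**Contraction of the overlap.** On a block $[s_0,s_0+J]$, the equation $dR=-\Lambda R\,dt+\sqrt{2/\beta}\,dW^{(1)}$ gives
$$R_s=e^{-\int_{s_0}^s\Lambda}\,(R_{s_0}+X_s),\qquad X_s=\sqrt{2/\beta}\int_{s_0}^se^{\int_{s_0}^u\Lambda}\,dW_u^{(1)}.$$
Stopped on leaving $D$, the martingale $X$ has quadratic variation at most $2Je^{2CJ}/\beta$. Let $r'=\delta re^{-CJ}/3$. The exponential martingale inequality gives $\sup|X|\le r'$, except with probability $2e^{-cNr^2}$. The same probability bound applies to the event $|R_0|>r'$.

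Suppose $|R_{s_0}|\le r'$ and none of the exceptional events occurs. Then $|R_s|\le2e^{CJ}r'<\delta r$, so the path stays in $D$ throughout the block. By Eq. (13), $|R_{s_0+J}|\le2e^{-2}r'\le r'$.

Induction and a union bound over the blocks show that the path stays in $D$ up to time $t$, except with probability $C(1+t)(N^2e^{-N}+e^{-cNr^2})$. On $D$ we have $\chi<r$. Adjusting the constants proves the theorem. ∎

## C ANALYSIS OF THE RELABELED LOSS

We prove Theorem 3. Put $\psi(y)=\varrho/\sqrt{\hat y}-1$ and $\psi_\mu=\psi(y_\mu)$, so that $\tau_\mu=-\sigma\psi_\mu$. The function $\psi$ is bounded, and $1+\psi$ is bounded away from zero.

**The transverse spectrum.** We claim that, for each $\varepsilon>0$, w.h.p.
$$\langle\psi_\mu\xi_\mu\xi_\mu^\top\rangle\succeq(e_\psi-\varepsilon)I,\qquad e_\psi=\mathbb E\frac{\psi}{1+\psi}-\frac1\alpha.\tag{14}$$
The argument is in the spirit of the projection bounds of Montanari & Zhou (2022). Let $\Xi$ have rows $\xi_\mu^\top$, and let $\mathcal B\subset\mathbb R^M$ be compact. Gordon's (1988) comparison inequality, applied to $\min_{\|u\|=1,\,h\in\mathcal B}\max_{\|v\|=1}v\cdot(\Xi u-h)$, gives
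$$\Pr(\Xi u\in\mathcal B\text{ for some unit }u)\le2\Pr\big(\operatorname{dist}(g,\mathcal B)\le\|g'\|\big),$$
where $g\in\mathbb R^M$ and $g'\in\mathbb R^n$ are independent standard Gaussians.

Condition on the labels, and take $\mathcal B=\{h:\langle h_\mu^2\rangle\le C,\ \langle\psi_\mu h_\mu^2\rangle\le e_\psi-\varepsilon\}$. The scalar inequality $\psi h^2+(h-g)^2\ge\psi g^2/(1+\psi)$ shows that
$$M^{-1}\operatorname{dist}(g,\mathcal B)^2\ge1/\alpha+\varepsilon-o(1).$$
Since $\|g'\|^2/M\to1/\alpha$, and $\|\Xi\|^2\le CM$ w.h.p., Eq. (14) follows.

**Choice of parameters.** We need a constant $\lambda'\ge0$ such that
$$\mathbb E[\psi y]+\lambda'<0<e_\psi+\lambda'.\tag{15}$$
As $\eta\to0$, we have $\mathbb E[\psi y]\to\varrho m-1$ and $e_\psi\to1-m/\varrho-1/\alpha$. If $\alpha>\alpha_\star$, take $\varrho=1$ and $\lambda'$ slightly below $1-m$. If $\alpha>\alpha_0$, one may instead take $\lambda'=0$ and $\varrho$ slightly below $1/m$. In both cases Eq. (15) holds for small $\eta$.

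Set $\sigma=-V/(\langle\psi_\mu y_\mu\rangle+\lambda')$ and $\lambda=4\sigma\lambda'$. Then $\sigma$ tends to a positive constant, and $2\le V\le4$ w.h.p. Write $p_2=\langle y_\mu h_\mu^2\rangle$ and $p_4=\langle h_\mu^4\rangle$, so that $p_2\le\sqrt{Vp_4}$. Up to an additive constant,
$$L=V(R^2-1)^2+6R^2p_2+p_4+U^\top QU,\qquad Q=2\sigma\big(\langle\psi_\mu\xi_\mu\xi_\mu^\top\rangle+\lambda'I\big).$$
By Eqs. (14) and (15), w.h.p. $Q\succeq\omega I$ for a constant $\omega>0$. Hence
$$U\cdot\nabla_UL\ge4p_4+2\omega\|U\|^2,\qquad -\partial_RL=R\,[4V(1-R^2)-12p_2].\tag{16}$$
Every critical point therefore has $U=0$ and $R\in\{0,\pm1\}$. The points $\pm w^\star$ are global minima, and $\partial_R^2L(0)=-4V$. This proves part 1.

**Gradient flow.** By Eq. (16), $\frac d{dt}\|U\|^2\le-8p_4-4\omega\|U\|^2$. So $U\to0$, and $\int_0^\infty e^{4\omega t}p_4\,dt\le\|U_0\|^2/8$. Cauchy–Schwarz then gives $\int_s^\infty p_2\,dt\le C\|U_0\|e^{-2\omega s}$.

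The overlap keeps its sign, and $u=R^{-2}$ solves $\dot u=-8V(u-1)+24p_2u$. Thus
$$u(t)=R_0^{-2}e^{-8Vt+24\int_0^tp_2}+8V\int_0^te^{-8V(t-s)+24\int_s^tp_2}\,ds .$$
For bounded $\|U_0\|$, the first term is $R_0^{-2}e^{-8Vt+O(1)}$. The second is nonnegative and tends to $1$ as $t\to\infty$, uniformly in $N$. This proves part 2.

**Langevin dynamics.** Let $\varsigma=T/N$, $\vartheta=R^2/(R^2+\varsigma)$ and $f=\log(R^2+\varsigma)-R^2$. By Eq. (16),
$$\mathcal Af=8V\vartheta(1-R^2-\varsigma)(1-R^2)+2(1-\vartheta)(1-2\vartheta)-24p_2(\vartheta-R^2)-2\varsigma .$$
If $R^2\le\frac12$, the first two terms sum to at least $2-3\vartheta+4\vartheta^2\ge1$ for large $N$. Otherwise they sum to at least $-O(\varsigma)$. For any $A>0$, the third term is at least $-24\sqrt{Vp_4}\ge-8Ap_4-18V/A$.

Also $\mathcal A\|U\|^2\le2T-8p_4-4\omega\|U\|^2$. So $\Phi=f-A\|U\|^2$ satisfies
$$\mathcal A\Phi\ge\mathbf 1\{R^2\le\tfrac12\}+4\omega A\|U\|^2-18V/A-2AT-o(1).$$
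If $\chi<0.99$, then either $R^2\le\frac12$ or $\|U\|^2\ge0.01$. Choosing $A$ large and then $T_0$ small makes $\mathcal A\Phi\ge\frac12$ on this set. Finally, $\Phi\le0$ and $\mathbb E[-\Phi(w_0)]\le\log(N/T)+A+1$. Dynkin's formula, with localization, proves part 3. ∎

## D NOISELESS ALIGNMENT

We prove Theorem 4.

**Isolating the teacher with commutators.** Divide the range of $y$ into $2d$ intervals of equal probability. To each interval $\mathcal I$ associate the matrix $n^{-1}\sum_{y_\mu\in\mathcal I}\operatorname{diag}(y_\mu,\xi_\mu\xi_\mu^\top)$. Call these matrices $A_1^+,\dots,A_d^+$ above the median and $A_1^-,\dots,A_d^-$ below it. Put $A^\pm=\sum_iA_i^\pm$ and
$$Y=\alpha(A^+-A^-)+\sum_i\big[A_i^+,[A_i^+,A^-]\big]-\sum_i\big[A_i^-,[A_i^-,A^+]\big].$$
Commutators have zero teacher entry. The teacher entry of $Y$ therefore tends to
$$\Delta=\alpha^2\,\mathbb E[y\operatorname{sgn}(y-\operatorname{median})]>0,$$
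which does not depend on $d$.

Now restrict to the transverse block. There $A_i^+=X_i^\top X_i$, where $X_i$ has about $\alpha n/(2d)$ rows $\xi_\mu^\top/\sqrt n$. Given the labels, $X_i$ is independent of $A^-$. Also $\|A^\pm\|\le C$ and $n^{-1}\operatorname{tr}A^\pm\to\alpha/2$. For large $d$, the Hanson–Wright inequality and a $\frac14$-net give, w.h.p.,
$$\|X_iX_i^\top-I\|+\|X_iA^-X_i^\top-\tfrac\alpha2I\|\le Cd^{-1/2},$$
with $C$ independent of $d$. For symmetric $D_i$ we have $\|\sum_iX_i^\top D_iX_i\|\le\|A^+\|\max_i\|D_i\|$. It follows that
$$\sum_i(A_i^+)^2=A^++O(d^{-1/2}),\qquad\sum_iA_i^+A^-A_i^+=\tfrac\alpha2A^++O(d^{-1/2}).$$
The first commutator sum is thus $A^+A^-+A^-A^+-\alpha A^++O(d^{-1/2})$. The second is the same with $+$ and $-$ exchanged. The leading terms in $Y$ cancel, so its transverse block has norm $O(d^{-1/2})$. Fix $d$ so that this norm is below $\Delta/8$.

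**A periodic schedule.** As in quantum control (Lloyd, 1995), we use the product formulas
$$e^{A+A'}=\lim_j(e^{A/j}e^{A'/j})^j,\qquad e^{[A,A']}=\lim_j(e^{A/j}e^{A'/j}e^{-A/j}e^{-A'/j})^{j^2}.$$
Their errors are bounded in terms of operator norms alone. So, to any fixed accuracy, $e^Y$ is a finite product of factors $e^{tA_i^\pm}$, with real times and indices that depend on neither $N$ nor the data.

Implement these factors by consecutive smooth bumps in time. This gives a function $k(s,y)$ that is constant in $y$ on each interval, smooth and $1$-periodic in $s$, and zero near integer $s$. W.h.p., the period map of
$$\frac{dv}{ds}=\big\langle k(s,y_\mu)\operatorname{diag}(y_\mu,\xi_\mu\xi_\mu^\top)\big\rangle v\tag{17}$$
has teacher entry at least $e^{3\Delta/4}$ and transverse norm at most $e^{\Delta/4}$. Let $S=\lceil9\Delta^{-1}\log N\rceil$, and set $k=0$ for $s\notin[0,S]$.

**Encoding the schedule in a static loss.** With $\varepsilon=(\log N)^{-2}$, define
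$$\partial_a\ell^{(N)}(a,y)=-\varepsilon\,a\,k(-\varepsilon\log|a|,\,y),\qquad \ell^{(N)}(0,y)=2.$$
This derivative is odd and supported in $e^{-S/\varepsilon}\le|a|\le1$, so $\ell^{(N)}$ is even and smooth in $a$. For large $N$ we have $1\le\ell^{(N)}\le3$ and $|\partial_a^2\ell^{(N)}|\le1$. Hence the loss is $4$-regular, and $L(w_0)\le4$ w.h.p.

Put $s=\varepsilon t$ and $v=e^tw$. From now on, $(R,U)$ and $h_\mu$ refer to $v$. Let $\varphi_\mu(b)=b\,k(s-\varepsilon\log|b|,y_\mu)$. Since $\varphi_\mu$ is odd, gradient flow becomes
$$\frac{dR}{ds}=\langle k_\mu^{(1)}y_\mu\rangle R,\qquad\frac{dU}{ds}=\langle k_\mu^{(2)}\xi_\mu\xi_\mu^\top\rangle U.\tag{18}$$
Here $k_\mu^{(1)}$ is the mean of $\varphi_\mu'$ between the points $h_\mu\pm RZ_\mu$, and $k_\mu^{(2)}$ is its mean between $RZ_\mu\pm h_\mu$. We have
$$|\varphi_\mu'(b)|\le C,\qquad|\varphi_\mu'(b)-k(s,y_\mu)|\le C\varepsilon\,(1+|\log|b||).$$

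W.h.p. $\|v_0\|\le2$, $|R_0|\ge2/N$ and $\min_\mu|Z_\mu|\ge N^{-2}$. For $s\le S+1$, Grönwall's inequality applied to Eq. (18) then places $\rho_\mu=|h_\mu|+|RZ_\mu|$ in $[N^{-C},N^C]$.

Each averaging interval lies in $[-\rho_\mu,\rho_\mu]$ and contains one of its endpoints. The mean of $|\log|b||$ over such an interval is at most $|\log\rho_\mu|+2$. Therefore, uniformly in $\mu$ and $s\le S+1$,
$$|k_\mu^{(j)}-k(s,y_\mu)|\le C\varepsilon\log N=o(1),\qquad j=1,2.$$

Over each unit interval, Eq. (18) thus acts by a block-diagonal map within $o(1)$ of that of Eq. (17). The ratio $\|U\|/|R|$ is multiplied by at most $e^{-\Delta/3}$ in each of the first $S$ periods, and by $1+o(1)$ on $[S,S+1]$. It starts at most $N$, so it ends at most $2N^{-2}$.

For $s\ge S+1$ and $|b|\le N^C$, we have $s-\varepsilon\log|b|>S$, so $\varphi_\mu(b)=0$. From then on $v$ is constant. Hence $\chi(w_t)\ge1-1/N$ for all $t\ge(S+1)/\varepsilon=O(\log^3N)$, while $w_t=e^{-t}v\to0$. ∎
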